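\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bU}{\mathbf{U}}

\title{\textbf{Linear Independence of Deep Neurons with Non-parallel Weights}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-layer neurons with pairwise non-parallel weights are linearly independent for every continuous non-polynomial activation. We prove that this criterion holds at every depth and width, for every non-polynomial entire activation of finite order and every meromorphic activation with infinitely many poles. Neither the activation nor the parameters are assumed generic, and the biases are arbitrary. The result covers GELU, Swish, Mish, Sigmoid, Tanh, Gaussian and sine, and the Gaussian smoothing of any non-polynomial activation of polynomial growth. It fails for the real analytic activation $\log\cosh$. Moreover, ``non-parallel'' cannot be weakened to ``distinct'', even for activations whose distinct non-constant two-layer neurons are always independent.
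\end{abstract}

\section{Introduction}

Results on loss landscapes and on identifiability often begin by showing that certain neurons are linearly independent. For two-layer neurons $\sigma(w_j\cdot x+b_j)$ there is a criterion which needs almost no knowledge of $\sigma$. If $\sigma$ is continuous and not a polynomial, and the $w_j$ are non-zero and pairwise non-parallel, then the neurons are independent \cite[Chapter 3]{Pin}. Zhang \cite{Z} posed the independence problem for neurons of arbitrary depth and width. That paper answers it for activations designed to grow extremely fast, studies perturbations of these, and treats three-layer Sigmoid and Tanh neurons. This leaves the following question.

\begin{center}
\textit{For an activation given in advance, is there a condition on the weights alone which makes the neurons of a network of any depth and width linearly independent?}
\end{center}

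We show that the two-layer condition, imposed in each layer, is enough. Let $\sigma$ be a non-polynomial entire function of finite order, or a meromorphic function with infinitely many poles. Suppose that in each layer the incoming weight vectors are non-zero and pairwise non-parallel. Theorem \ref{main} states that:
\begin{itemize}
\item[(a)] The neurons of all layers, the input coordinates and the constant $1$ are linearly independent.
\item[(b)] Two non-proportional combinations of the neurons of one layer satisfy no functional relation, linear or not.
\end{itemize}
The difficulty is that the arguments of deep neurons are themselves built from $\sigma$. An identity satisfied by $\sigma$ could therefore produce a relation several layers later. Section \ref{misc} shows that this does happen just outside our hypotheses.

Earlier results for deep networks concern special or generic activations. Fefferman \cite{F} recovered Tanh networks from their complex singularities. Vla\v{c}i\'c and B\"olcskei removed his genericity conditions, first for specially constructed sigmoids \cite{VB1}, then for Tanh and a class of series of its translates \cite{VB2}. For those activations they also treat parallel weights, which we do not. See \cite{GT} for recent work on Tanh. For monomials, non-parallel weights give independence once the degree is large compared with the widths \cite{FRWY}, and generic polynomials of large degree are treated in \cite{KMMM,CH}. In Theorem \ref{main}, one activation serves all architectures, and the only assumption on it concerns its growth or the number of its poles.

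The proof is an induction on depth, in which (b) for one layer says that the arguments of the next layer have different level sets. There are three cases.
\begin{itemize}
\item[(N)] $\sigma$ is entire and satisfies no linear differential equation with polynomial coefficients. We show that a failure of (a) or (b) would produce such an equation. This uses Abel's elimination method from web geometry \cite{PP}, a variant of Steinmetz's theorem \cite{St,GO}, and an a priori estimate for polynomial relations.
\item[(H)] $\sigma$ is entire and satisfies such an equation. We find a torus of differential automorphisms under which the neurons grow at different rates. This takes the place of the ordered growth in \cite{Z}. Passing the torus to the next layer uses an idea from proofs of the Ax--Schanuel theorem \cite{Ax,BCFN}.
\item[(M)] $\sigma$ has infinitely many poles. We follow singularities through the layers as in \cite{F,VB2}, but in two complex variables. There the polar curves cross, and the positions of the poles become irrelevant.
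\end{itemize}
Section \ref{prep} prepares the tools, Section \ref{theory} proves the theorem, and Section \ref{misc} gives the counterexamples.

\section{Notations and Assumptions}

\begin{defn}[Neurons]
Given widths $d=m_0,m_1,\dots,m_L$, put $H^{(0)}(x)=x$ and
\[
g^{(l)}_j=w^{(l)}_j\cdot H^{(l-1)}+b^{(l)}_j,\qquad H^{(l)}_j=\sigma\big(g^{(l)}_j\big),\qquad 1\le l\le L,\ 1\le j\le m_l .
\]
The $H_j^{(l)}$ are the neurons of layer $l$ and the $g_j^{(l)}$ are their arguments. The parameter $\theta=(w_j^{(l)},b_j^{(l)})$ is \emph{non-parallel} if, for each $l$, the vectors $w^{(l)}_1,\dots,w^{(l)}_{m_l}\in\bR^{m_{l-1}}$ are non-zero and no two are proportional.
\end{defn}

As in \cite{Z}, the neurons of layers $1$ and $2$ are also called two-layer and three-layer neurons.

An entire function $F$ has \emph{finite order} if $|F(t)|\le\exp((2+|t|)^C)$ for some $C$. It is \emph{holonomic} if $F,F',F'',\dots$ are linearly dependent over $\bC(t)$.

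\begin{defn}[Admissible activation]
A real analytic $\sigma:\bR\to\bR$ is \emph{admissible} if it extends to a function on $\bC$ of one of the following types.
\begin{itemize}
\item[(N)] Entire, of finite order, and not holonomic.
\item[(H)] Entire, holonomic, and not a polynomial.
\item[(M)] Meromorphic, with infinitely many poles.
\end{itemize}
\end{defn}

Holonomic entire functions have finite order, so types (N) and (H) together are exactly the non-polynomial entire functions of finite order. Here are some examples.
\begin{itemize}
\item[(a)] GELU, $\operatorname{erf}$, $e^{-x^2}$, $\sin x$, $e^x$ and $x+\sin^2x$ have type (H).
\item[(b)] Sigmoid, Tanh, Swish, Mish and the usual Tanh approximation of GELU have type (M).
\item[(c)] The convolution of a Gaussian with a continuous non-polynomial function of polynomial growth is admissible, since it is entire of order at most $2$ and not a polynomial.
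\end{itemize}

A \emph{differential field} is a field of meromorphic functions on a connected open set which is closed under partial derivatives. The variable in $\bC^2$ is $z=(z_1,z_2)$. The letter $C$ denotes constants that may change from line to line.

\begin{defn}[Transverse and $K$-finite functions]
Two meromorphic functions $f,g$ are \emph{transverse} if $df\wedge dg\not\equiv0$. Given a differential field $K$ and a non-constant $g\in K$, a composition $F(g)$ is \emph{$K$-finite} if $F(g),F'(g),F''(g),\dots$ span a finite-dimensional space over $K$.
\end{defn}

\section{Preparing Lemmas and Propositions}\label{prep}

Sections \ref{levels}--\ref{poly} serve type (N), Section \ref{tori} serves type (H), and Section \ref{poles} serves type (M). The three parts can be read separately.

\subsection{Transverse and Non-transverse Functions}\label{levels}

The two lemmas in this part are classical.

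\begin{lemma}[Abel's elimination]\label{abel}
Let $g_1,\dots,g_n$ be non-constant, pairwise transverse elements of a differential field $K$. If $\sum_jF_j(g_j)\in K$, then every $F_j(g_j)$ is $K$-finite.
\end{lemma}
\begin{proof}
Apply $\partial_1^i\partial_2^{m-i}$ for $0\le i\le m$. This shows that
\[
\sum_jF_j^{(m)}(g_j)\,(\partial_1g_j)^i(\partial_2g_j)^{m-i}
\]
lies in the $K$-span of $1$ and the $F_j^{(k)}(g_j)$ with $k<m$. For $m\ge n$ the coefficient matrix has rank $n$, by transversality and the Vandermonde determinant. By induction on $m$, all $F_j^{(m)}(g_j)$ lie in the span of $1$ and the $F_j^{(k)}(g_j)$ with $k<n$.
\end{proof}

\begin{lemma}[Common inner function]\label{factor}
Let $X,Y$ be entire on $\bC^2$ and not transverse, with $X$ non-constant. Then $X=A(h)$ and $Y=B(h)$ for some entire $h:\bC^2\to\bC$ and entire $A,B:\bC\to\bC$.
\end{lemma}
\begin{proof}
Given a point, choose a disc through it on which $X$ is non-constant. The germ of this disc is mapped by $(X,Y)$ into an irreducible curve germ $\{p=0\}$. Near a point of the disc where the derivative of $X$ along the disc is non-zero, $p(X,Y)$ is a function of $X$ which vanishes on the disc. Hence $p(X,Y)\equiv0$, and $(X,Y)$ factors locally through the normalization of this curve germ.

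So $(X,Y)$ lifts to a non-constant holomorphic map into one connected component of the Riemann surface of irreducible curve germs in $\bC^2$. This component carries a non-constant holomorphic function, so it is not compact. By Liouville's theorem its universal cover is not the disc, so it is $\bC$. Let $h$ be a lift to this cover.
\end{proof}

\subsection{Growth of Differential Relations}\label{growth}

Fix non-constant entire functions $\varphi_1,\dots,\varphi_p$ on $\bC^2$, and put $G=2+\sum_j|\varphi_j|$.

\begin{defn}[Controlled function]
An entire $h$ is \emph{controlled} by $\varphi_1,\dots,\varphi_p$ if there is a $C$ with the following property. For every $T\ge2$, the values of $h$ on $\{G+|z|\le T\}$ omit a disc of radius $T^{-C}$ whose center has modulus at most $T^C$.
\end{defn}

The function $h=0$ is controlled. The next lemma gives the other case we need.

\begin{lemma}\label{control}
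Let $A$ be entire, holonomic and not a polynomial. If $|A(h)|\le\exp((G+|z|)^{C_0})$ for some $C_0$, then $h$ is controlled.
\end{lemma}
\begin{proof}
Let $\mu(R)=\max_{|t|=R}|A(t)|$. By a theorem of Valiron \cite[Chapter IV]{Val}, $\log\mu(R)\sim cR^\rho$ for some $c,\rho>0$. For large $R$, divide $[R,2R]$ into $\lceil\log_2\mu(2R)\rceil$ equal parts. One part $[s,s+\delta]$ satisfies $\mu(s+\delta)\le2\mu(s)$, and $\delta\ge R^{-C}$. Choose $a$ with $|a|=s$ and $|A(a)|=\mu(s)$. By the Schwarz lemma, $|A|\ge\mu(R)/2$ on the disc of radius $\delta/6$ about $a$. Now take $R=T^{C_1}$, with $C_1$ so large that $\mu(R)/2>\exp(T^{C_0})$ for all $T\ge2$.
\end{proof}

We use Beurling's projection theorem \cite[Section III.9]{GM} in the following form. If a closed subset of $\{|\zeta|\le2\delta\}$ meets every circle $|\zeta|=t$ with $\delta\le t\le2\delta$, then its harmonic measure in this disc, seen from $0$, is at least an absolute constant $\kappa>0$.

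\begin{lemma}\label{psh}
Let $h$ be controlled, fix $k$, and put
\[
J=2+|z|+\sum_{|\alpha|\le k}\Big(|\partial^\alpha h|+\sum_j|\partial^\alpha\varphi_j|\Big).
\]
There is an $\varepsilon>0$ such that every plurisubharmonic $\psi$ on $\bC^2$ with $\psi+\log G\le\varepsilon\log J$ is identically $-\infty$.
\end{lemma}
\begin{proof}
Let $\eta\in(0,1)$ be small. The constants below do not depend on $\eta$, $\varepsilon$ or $\psi$. Put
\[
u=\psi-\eta\log(1+|h|),\qquad m(r)=\sup_{|z|\le r}\big(u+\tfrac12\log G\big)<\infty .
\]
Let $r\ge2$, $|z^0|\le r$ and $0<\delta\le r$. Let $G^*$ be the maximum of $G$ on the closed ball $B(z^0,\delta)$. Put $T=G^*+3r$, so that $\log T\le\log G^*+3\log r$. Let $a$ be the center of the disc omitted by $h$ on $\{G+|z|\le T\}$.

Schottky's theorem, applied on complex lines through $z^0$, bounds $\log(1+|h|)$ on $B(z^0,\delta/2)$ by $C(\log T+\log(1+|h(z^0)|))$. Cauchy's estimates then give
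\[
\log J(z^0)\le C\big(\log T+\log(1+|h(z^0)|)+\log^+(1/\delta)\big).
\]
Take $\varepsilon=\eta/C$. The hypothesis on $\psi$ gives
\begin{equation}\label{e1}
u(z^0)+\log G(z^0)\le\eta\log G^*+3\eta\log r+\log^+(1/\delta).
\end{equation}

Next take a complex line through $z^0$ and a point of $B(z^0,\delta)$ where $G=G^*$. Let $\Delta$ be the closed disc of radius $2\delta$ about $z^0$ in this line. Since $G$ is subharmonic, $\{G\ge G^*\}$ meets every circle about $z^0$ with radius in $[\delta,2\delta]$. On $\Delta\cap\{G\le G^*\}$ we have $|h-a|\ge T^{-C}$, so $\log|h-a|$ and $\log(1+|h|)$ differ by at most $C\log T$. Thus $\psi-\eta\log|h-a|$ is subharmonic near this set, and on it
\[
\psi-\eta\log|h-a|\le m(r+2\delta)+C\eta\log T-\tfrac12\log G .
\]
Apply Beurling's theorem to $\Delta\cap\{G\ge G^*\}$, or evaluate at $z^0$ if $G(z^0)=G^*$. For small $\eta$ we obtain
\begin{equation}\label{e2}
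u(z^0)\le m(r+2\delta)-\tfrac\kappa4\log G^*+C\eta\log r .
\end{equation}
Assume also $\eta\le\kappa/4$. Adding \eqref{e1} and \eqref{e2} and taking the supremum over $z^0$ gives
\[
m(r)\le\tfrac12m(r+2\delta)+C_1\eta\log r+\log^+(1/\delta).
\]

We claim that $m(r)\le\max\{100,\,8C_1\eta\log(r+1)\}$ for all $r\ge2$. Otherwise put $r_0=r$ and $r_{i+1}=r_i+2/m(r_i)$. As long as $r_i\le r+1$, the last inequality gives $m(r_{i+1})\ge\frac32m(r_i)$. The steps therefore add up to less than $1$, and $m(r+1)=\infty$, which is impossible.

Finally, fix $z^0$ and let $\delta=r\to\infty$ in \eqref{e2}. Since $\varphi_1$ is non-constant, $G^*\ge cr$ for large $r$, with $c>0$. Hence $u(z^0)\le(C\eta-\kappa/4)\log r+O(1)$. For small $\eta$ this gives $u(z^0)=-\infty$.
\end{proof}

The next result is a variant of Steinmetz's theorem \cite{St}. The auxiliary function is modeled on those in \cite{St,GO}. The additional feature is that the coefficients may involve $h$.

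\begin{prop}\label{stein}
Let $h$ be controlled, and let $K$ be the differential field generated over $\bC(z)$ by $\varphi_1,\dots,\varphi_p,h$. If $F_1,\dots,F_p$ are entire and not holonomic, then some $F_j(\varphi_j)$ is not $K$-finite.
\end{prop}
\begin{proof}
Suppose all are $K$-finite. Fix $j$ and drop it from the notation. There is a relation $\sum_{k=0}^qc_kF^{(k)}(\varphi)=0$ whose coefficients are not all zero and are polynomials in $z$ and in the derivatives of $\varphi_1,\dots,\varphi_p,h$. Fix these relations and let $N\ge1$.

The functions $t^mF^{(k)}(t)$ with $m<N$ and $k\le q$ are linearly independent. So for each $e\le q$ there are finitely many points $t_i$ and numbers $\lambda_i$ such that $\sum_i\lambda_it_i^mF^{(k)}(t_i)$ equals $1$ for $(m,k)=(N-1,e)$ and $0$ for all other such $(m,k)$. Then
\[
R_{ek}(t):=\sum_i\frac{\lambda_iF^{(k)}(t_i)}{t-t_i}=\delta_{ek}t^{-N}+O(t^{-N-1})\qquad(t\to\infty).
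\]
The matrix $(R_{ek})$ is invertible over $\bC(t)$. Hence, for some $e$, the function
\[
\Psi:=\sum_kc_kR_{ek}(\varphi)=-\sum_{i,k}\lambda_ic_k\frac{F^{(k)}(\varphi)-F^{(k)}(t_i)}{\varphi-t_i}
\]
is not zero. The second expression shows that $\Psi$ is entire. Using it where $\varphi$ is bounded, and the first expression elsewhere, we get $|\Psi|(1+|\varphi|)^N\le C_N\max_k|c_k|$.

Multiply over $j$ and rescale. We obtain a non-zero entire $\Psi_*$ with $|\Psi_*|G^N\le J^{C}$, where $J$ is as in Lemma \ref{psh}, and neither $J$ nor $C$ depends on $N$. For large $N$, the function $\psi=N^{-1}\log|\Psi_*|$ contradicts that lemma.
\end{proof}

\subsection{Polynomial Relations between Two Sums}\label{poly}

The next result turns a non-linear relation into linear differential equations. It rests on a simple observation: on a small sphere, functions with non-parallel gradients attain their largest moduli in different places.

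\begin{prop}\label{polyprop}
Let $K\supseteq\bC$ be a differential field on $\bC^2$. Let $f,\tilde f,g_1,\dots,g_n\in K$ and $h$ be entire, with $g_1,\dots,g_n,h$ pairwise transverse. Suppose that $\sigma$ is entire and
\[
X:=f+\sum_ja_j\sigma(g_j)=A(h),\qquad Y:=\tilde f+\sum_jb_j\sigma(g_j)=B(h),
\]
where all $(a_j,b_j)\ne(0,0)$, and $A,B$ are polynomials with $1,A,B$ linearly independent. Then every $\sigma(g_j)$ is $K$-finite.
\end{prop}
\begin{proof}
The image of $(A,B)$ is an irreducible algebraic curve, with reduced equation $P=0$. Put $W_j=b_jX-a_jY$, which does not contain the term $\sigma(g_j)$. The polynomial $b_jA-a_jB$ is non-constant. Consequently, on the curve, $X$ and $Y$ are integral over $\bC[W_j]$, the function $s_j=a_jP_X+b_jP_Y$ is not identically zero, and
\begin{equation}\label{e3}
1+|W_j|\asymp(1+|X|+|Y|)^{e_j}\quad\text{for some }e_j>0 .
\end{equation}

\emph{Step 1: an algebraic family of solutions.} Let $K_0\subseteq K$ be the countable differential field generated over $\mathbb Q$ by $f,\tilde f$, the $g_j,a_j,b_j$, and the coefficients of $P$. Let $s$ be the product of the functions $s_j(X,Y)$ and of the Jacobians of the pairs $(W_j,g_j)$. It is non-zero because $h$ is transverse to each $g_j$. Consider the differential ring
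\[
\mathcal A=K_0\big[\,1/s,\ \sigma^{(m)}(g_j):m\ge0,\ j\le n\,\big].
\]
Differentiate $P(X,Y)=0$ a total of $m\ge n$ times. This expresses $\sum_js_j\sigma^{(m)}(g_j)(\partial_1g_j)^i(\partial_2g_j)^{m-i}$ as a polynomial over $K_0$ in lower derivatives of $\sigma$. As in Lemma \ref{abel}, it follows that $\mathcal A$ is generated over $K_0$ by $1/s$ and the $\sigma^{(m)}(g_j)$ with $m<n$.

Choose $z^0$ at which every non-zero element of $K_0$ is holomorphic and non-zero. Evaluation at $z^0$ embeds $K_0$ in $\bC$. Let $\mathcal V$ be the set of ring homomorphisms $\chi:\mathcal A\to\bC$ extending this embedding. It is the affine algebraic set of the reduced algebra $\mathcal A\otimes_{K_0}\bC$. In particular, elements of $\mathcal A$ which are independent over $K_0$ give functions on $\mathcal V$ which are independent over $\bC$.

Each $\chi\in\mathcal V$ defines a homomorphism $v\mapsto\sum_\alpha\chi(\partial^\alpha v)(z-z^0)^\alpha/\alpha!$ which commutes with derivatives and is the Taylor expansion on $K_0$. These series converge by Cauchy's existence theorem, since the finitely many generators satisfy a first-order polynomial system with holomorphic coefficients. We thus get holomorphic germs $\Phi_j$ of one variable with
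\[
\Phi_j^{(m)}(g_j(z^0))=\chi\big(\sigma^{(m)}(g_j)\big).
\]
From now on, $X,Y,W_j$ are formed with $\Phi_j(g_j)$ in place of $\sigma(g_j)$. We still have $P(X,Y)=0$, and $W_j$ is transverse to $g_j$ because $\chi(s)\neq0$.

After affine changes of the variables, assume $z^0=0$, $g_j(0)=0$ and $|dg_j(0)|=1$. The $dg_j(0)$ are pairwise non-proportional. So there are $\vartheta\in(0,1)$, $\beta>1$ and $r_0>0$, independent of $\chi$, such that for $0<r\le r_0$:
\begin{itemize}
\item[i)] At each point with $|z|\le\beta r$, at most one $j$ has $|g_j(z)|\ge\vartheta r$.
\item[ii)] Each $g_j$ takes every value of modulus $r$ on $\{|z|<\beta r\}$.
\item[iii)] The set $D_r=\{|z|<\beta r,\ |g_j|<r\text{ for all }j\}$ is star-shaped.
\end{itemize}
Properties i) and ii) hold with room to spare for the linear parts of the $g_j$, and the errors are $O(r^2)$. Property iii) holds because $|g_j|$ increases radially wherever it exceeds $r/2$.

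\emph{Step 2: every $\Phi_j$ is holomorphic on $|t|<r_0$.} Suppose the least radius of convergence is $r<r_0$, and that $\Phi_j$ is singular at $t_0$, where $|t_0|=r$. The relation $P(X,Y)=0$ holds on $D_r$. Choose $z^1$ as in ii) with $g_j(z^1)=t_0$. By i), all $\Phi_k(g_k)$ with $k\ne j$ are holomorphic near $z^1$, and so is $W_j$. By integrality, $\Phi_j$ satisfies near $t_0$ a monic polynomial equation with holomorphic coefficients. So it has a convergent Puiseux expansion there, without negative powers.

Since $t_0$ is singular, continuation around $g_j=t_0$ gives a different branch $\tilde\Phi_j$. This branch satisfies the same relation with the same $W_j$. Thus $(\tilde\Phi_j-\Phi_j)(g_j)$ is algebraic over $\bC(W_j)$. As $W_j$ is transverse to $g_j$, this difference is constant. It tends to $0$ at $t_0$, so the two branches coincide, a contradiction.

\emph{Step 3: an a priori estimate.} Fix $r=r_0/2$ and $Q=\{|z|\le\beta r,\ |g_j|\le r\text{ for all }j\}$. For a set $S$ of indices, let $M_S(\rho)=\max_{k\in S}\max_{|t|\le\rho}|\Phi_k(t)|$, with $M_\emptyset=0$. Constants in this step do not depend on $\chi$.

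Let $W$ be one of $X,Y,W_1,\dots,W_n$, and let $S$ be the set of indices $k$ for which $\Phi_k(g_k)$ occurs in $W$. Evaluating $W$ at the points given by ii), and using i), we get
\begin{equation}\label{e4}
M_S(r)\le C\big(1+\max_Q|W|+M_S(\vartheta r)\big).
\end{equation}
Put $\nu=1+\max_k\max_{m<N}|\Phi_k^{(m)}(0)|$, where $N>n$ will be large. Cauchy's estimates give
\begin{equation}\label{e5}
M_S(\vartheta r)\le C_N\nu+\frac{\vartheta^N}{1-\vartheta}M_S(r).
\end{equation}

Let $z^*$ maximize $|X|+|Y|$ on $Q$. By i), there is a $j$ with $|g_k(z^*)|<\vartheta r$ for all $k\ne j$. Take $W=W_j$, so that $j\notin S$. By \eqref{e3},
\[
\max_Q|W_j|\le C(1+|W_j(z^*)|)\le C(1+M_S(\vartheta r)).
\]
Then \eqref{e4} gives $M_S(r)\le C(1+M_S(\vartheta r))$. If $N$ is large, independently of $\chi$, \eqref{e5} gives $M_S(r)\le C\nu$. By \eqref{e3}, $\max_Q(|X|+|Y|)\le C\nu^e$ for a fixed integer $e\ge1$. Applying \eqref{e4} and \eqref{e5} to $X$ and $Y$ now bounds every $\Phi_k$ by $C\nu^e$ on $|t|\le r$. Therefore
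\begin{equation}\label{e6}
|\Phi_k^{(m)}(0)|\le C_m\nu^e\qquad\text{for all }k,\ m\text{ and }\chi\in\mathcal V,
\end{equation}
with $e$ independent of $m$.

\emph{Step 4: conclusion.} The functions $\Phi_k^{(m)}(0)$ with $m<N$ embed $\mathcal V$ as a locally closed subset of $\bC^{nN}$. Locally bounded rational functions on a normal variety are regular. So, by \eqref{e6}, each $\Phi_k^{(m)}(0)$ defines a section of $\mathcal O(e)$ on the normalization of the projective closure of $\mathcal V$. These sections form a finite-dimensional space. By Step 1, the $\sigma^{(m)}(g_k)$ span a finite-dimensional space over $K_0$, hence over $K$.
\end{proof}

\subsection{Tori that Separate Neurons}\label{tori}

In this part $\sigma$ has type (H). We work on small balls, which we shrink when necessary, and ``generic'' means outside countably many proper analytic subsets. We use standard Picard--Vessiot theory \cite[Chapter 1 and Appendix D]{vdPS} and standard facts on algebraic groups \cite{Hum}.

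Write a linear equation of least order for $\sigma$ as a system $U'=M(t)U$ over $\bC(t)$, where $U$ is a fundamental matrix. Let $E=\bC(t)(U)$. Germs at different points are identified by analytic continuation.

Call a germ \emph{tame} if it is a rational expression in $t$ and in solutions of Fuchsian systems. Tame germs form a field containing $\log t$, all $t^c$, and the algebraic functions. If $F$ is tame and $\alpha$ is algebraic, then $F\circ\alpha$ is tame. An equation is Fuchsian exactly when its exponential tori are trivial \cite[Chapter 3]{vdPS}. Hence the tame elements of $E$ form the fixed field $E^N$ of the subgroup $N$ generated by all conjugates of the exponential tori in the Galois group of $E$. The group $N$ is closed, connected and normal. It does not fix $\sigma$, since otherwise the equation of $\sigma$ would be Fuchsian, and $\sigma$ would be a polynomial.

\begin{defn}[Separating torus]
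Let $g_1,\dots,g_n\in K$ be non-constant, and put $K'=K(U(g_1),\dots,U(g_n))$. Under a torus $\bT\subseteq\operatorname{Gal}(K'/K)$, each $\sigma(g_j)$ is a finite sum of eigenvectors with distinct characters, and these eigenvectors are functions of $g_j$. We say that $\bT$ \emph{separates} if
\begin{itemize}
\item[(a)] a non-trivial character occurs in each $\sigma(g_j)$, and
\item[(b)] two non-trivial characters occurring in $\sigma(g_i)$ and $\sigma(g_j)$, $i\ne j$, are always linearly independent.
\end{itemize}
\end{defn}

Write $f^\tau$ for the image of $f\in K'$ under $\tau\in\bT\cong(\bC^*)^q$. Since $K'$ is generated by eigenvectors, $f^\tau(z)$ is rational in $\tau$.

\begin{lemma}[Ordered growth along a torus]\label{order}
Suppose that $g_1,\dots,g_n$ are pairwise transverse and that $\bT$ separates. Put $X=\sum_ja_j\sigma(g_j)$ and $Y=\sum_jb_j\sigma(g_j)$. If $a\ne0$, then $X$ is not fixed by $\bT$. If $a,b$ are linearly independent, then $X,Y$ are transverse, and for generic $z$ the functions $X^\tau(z),Y^\tau(z)$ of $\tau$ are algebraically independent.
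\end{lemma}
\begin{proof}
Non-trivial characters from different neurons cannot cancel, which gives the first claim. For the second, choose $i,j$ with $a_ib_j\ne a_jb_i$. Choose an injective homomorphism from the character lattice to $\bR$ which is positive on a character of $\sigma(g_i)$ and on a character of $\sigma(g_j)$. This gives each neuron a degree and a leading eigenvector. The neurons of positive degree have distinct degrees, and they include $i$ and $j$.

Order the neurons by decreasing degree and put the rows $a,b$ in echelon form. Both pivots have positive degree. So, after an invertible linear change, the leading terms $u,v$ of $X,Y$ come from two different neurons and have independent characters. They are non-constant because $\bT$ fixes constants, and they are functions of transverse arguments. Hence $dX\wedge dY$ has the non-zero leading term $du\wedge dv$. Likewise, the leading monomials of $X^\tau(z)$ and $Y^\tau(z)$ are algebraically independent, so these two functions are as well.
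\end{proof}

\begin{lemma}[Rational arguments]\label{rational}
Let $s_1,\dots,s_n\in\bC(\tau_1,\dots,\tau_q)$ be non-constant and pairwise algebraically independent. Let $\mathcal R$ be the field generated over $\bC(\tau)$ by all $\log\tau_k$, all $\tau_k^c$ with $c\in\bC$, and all $F(s_j)$ with $F\in E^N$. Then the group $\Gamma=\operatorname{Gal}\big(\mathcal R(U(s_1),\dots,U(s_n))/\mathcal R\big)$ contains a separating torus.
\end{lemma}
\begin{proof}
By construction $\Gamma\subseteq N^n$. Let $i\ne j$, and suppose that $F\in E$ satisfies $F(s_i)\in\mathcal R(U(s_j))$. Through a generic point choose an algebraic arc $\tau(t)$ on which $s_i=t$ and $s_j$ is constant. Restricting to this arc shows that $F$ is tame. By the Galois correspondence, the subgroup of $\Gamma$ fixing $U(s_j)$ projects onto the $i$-th factor $N$.

Thus the identity component $\Gamma^\circ$ projects onto $N\times N$ for each pair of indices. If $n=1$, the same argument shows that it equals $N$. A maximal torus $\bT$ of $\Gamma^\circ$ projects onto a maximal torus of $N\times N$, which is a product. This gives property (b).

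The group $N$ is generated by the conjugates of a maximal torus, and it does not fix $\sigma$. So, for each $j$, the elements $\gamma\in\Gamma^\circ$ for which $\gamma\bT\gamma^{-1}$ fixes $\sigma(s_j)$ form a proper closed subset. Conjugating by an element outside these subsets gives (a).
\end{proof}

\begin{prop}[Passing to the next layer]\label{next}
Let a torus $\bT$ act on a differential field $K\supseteq\bC$ by differential automorphisms, and suppose $K$ is generated by eigenvectors. Let $g_1,\dots,g_n\in K$. Suppose that for generic $z^0$ the functions $s_j(\tau)=g_j^\tau(z^0)$ are non-constant and pairwise algebraically independent. Then the Galois group $\mathcal G$ of $K'=K(U(g_1),\dots,U(g_n))$ over $K$ contains a separating torus.
\end{prop}
\begin{proof}
Write $\bU(g)=\operatorname{diag}(U(g_j))$. Both $\mathcal G$ and the group $\Gamma$ of Lemma \ref{rational} act by right multiplication with constant matrices. It suffices to show $\Gamma\subseteq\mathcal G$.

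Let $\mathfrak g$ be the Lie algebra of $\mathcal G$. Since $K'$ is the function field of a $\mathcal G$-torsor over $K$, its derivations that vanish on $K$ are exactly those given by $\bU\mapsto\bU\Xi$ with $\Xi\in\mathfrak g\otimes K'$. Put $\tau_k=e^{t_k}$, and let $\delta_k$ be the derivation of $K$ generating the $k$-th coordinate of $\bT$. Extend it in any way to $K'$, and define a block diagonal matrix $C_k$ by
\begin{equation}\label{e7}
\delta_k\bU=\operatorname{diag}\big(\delta_k(g_j)M(g_j)\big)\,\bU+\bU C_k .
\end{equation}
The commutator $[\partial_i,\delta_k]$ vanishes on $K$. Differentiating \eqref{e7} shows that it sends $\bU$ to $\bU\,\partial_iC_k$. So $\partial_iC_k\in\mathfrak g\otimes K'$, which means that $C_k$ is constant modulo $\mathfrak g\otimes K'$. After changing the extension of $\delta_k$, we may assume that $C_k$ is constant.

The map $\exp(t_1\delta_1)\cdots\exp(t_q\delta_q):K'\to K'[[t]]$ is a ring homomorphism. It sends $f\in K$ to $f^\tau$. By \eqref{e7}, it sends $\bU(g)$ to $\bU(g^\tau)R$, where $R=e^{t_1C_1}\cdots e^{t_qC_q}$. The entries of $R$ lie in $\mathcal R$.

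By Chevalley's theorem, $\mathcal G$ is the stabilizer of a line $[c]$ in a rational representation $\pi$ of the ambient general linear group. The point $[\pi(\bU(g))c]$ is fixed by $\mathcal G$, so it equals $[v]$ for a vector $v$ over $K$. Apply the homomorphism above and evaluate at a generic $z^0$. Near $\tau=1$ we get
\[
[\pi(\bU(s)R)c]=[v^\tau(z^0)] .
\]
The right side is rational in $\tau$. Any $\gamma\in\Gamma$ fixes it and fixes $R$, so $[\pi(\bU(s)\gamma R)c]=[\pi(\bU(s)R)c]$. At $\tau=1$ this says $[\pi(\gamma)c]=[c]$, that is, $\gamma\in\mathcal G$.
\end{proof}

\subsection{Crossings of Polar Curves}\label{poles}

\begin{lemma}\label{cross}
Let $y_1,\dots,y_n$ be holomorphic near $0\in\bC^2$ and vanish at $0$, with non-zero and pairwise non-proportional linear parts $\ell_k$. Let $F_k$ be meromorphic germs with poles at $0$. Put
\[
X=f+\sum_ka_kF_k(y_k),\qquad Y=\tilde f+\sum_kb_kF_k(y_k),
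\]
where $f,\tilde f$ are holomorphic and $a,b$ are linearly independent. Then:
\begin{itemize}
\item[(a)] $X$ and $Y$ are transverse.
\item[(b)] Let $\Pi\subseteq\bC$ be unbounded, and let $Z$ be a curve germ containing all $\{y_k=0\}$. There are points $z\notin Z$ arbitrarily close to $0$ with $X(z),Y(z)\in\Pi$.
\end{itemize}
\end{lemma}
\begin{proof}
Discard the indices with $a_k=b_k=0$.

(a) Every non-trivial combination of $X,Y$ has a non-zero leading homogeneous part $\sum_kc_k\ell_k^{-\mu}$. Here $\mu\ge1$ is the largest pole order that occurs, and the sum runs over indices where $F_k$ has this order. If the leading parts $X_0,Y_0$ of $X,Y$ are proportional, subtracting a multiple of $X$ lowers the order of $Y$. So we may assume that they are not proportional. Let their orders be $\mu,\mu'$. If $dX\wedge dY=0$, then $dX_0\wedge dY_0=0$, and Euler's identity gives $X_0^{\mu'}=cY_0^{\mu}$. Then $X_0,Y_0$ have the same polar lines. Hence $\mu=\mu'$ and they are proportional, a contradiction.

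(b) Take a small closed ball $B$ in which the curves $y_k=0$ meet only at $0$. Near a point of $\partial B\cap\{y_k=0\}$ the function $b_kX-a_kY$ is holomorphic. So $\min_k|b_kX-a_kY|\le C$ on $\partial B$. The set
\[
O=\{(p,q):|b_kp-a_kq|>C\text{ for all }k\}
\]
is connected, as one sees by dilating paths in the complement of the lines $b_kp=a_kq$. The limit values of $(X,Y)$ at $0$ lie in an algebraic curve $\Sigma$, because the closure of the graph in $B\times\mathbb P^1\times\mathbb P^1$ has a fiber of dimension at most one over $0$. At the other points of the polar curves, $(X,Y)$ tends to infinity.

Therefore $(X,Y)$, restricted to the interior of $B$, is proper over the connected set $O\setminus\Sigma$. The preimage of $O$ is non-empty, since all $b_kX-a_kY$ tend to infinity along a generic ray to $0$. By (a), the preimage of $O\setminus\Sigma$ is non-empty too. The fibers are compact analytic subsets of an open set in $\bC^2$, hence finite. So the map is open and closed, and its image is all of $O\setminus\Sigma$.

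For small $B$, the function $Y$ is constant or has finite fibers on each of the finitely many non-polar branches of $Z\cap B$. Choose a large $q\in\Pi$ which is none of these constants, and such that the line $\bC\times\{q\}$ is not in $\Sigma$. For all sufficiently large $p\in\Pi$, the point $(p,q)$ lies in $O\setminus\Sigma$ and is not in the image of $Z$.
\end{proof}

\section{Theory of Non-parallel Neurons}\label{theory}

\begin{thm}[Linear independence of deep neurons]\label{main}
Let $\sigma$ be admissible, let the depth and widths be arbitrary, and let $\theta$ be non-parallel. Then:
\begin{itemize}
\item[(a)] The functions $1,x_1,\dots,x_d$ and $H^{(l)}_j$, for $1\le l\le L$ and $1\le j\le m_l$, are linearly independent on every non-empty open subset of $\bR^d$.
\item[(b)] For each $l$ and all linearly independent $a,b\in\bR^{m_l}$, the functions $a\cdot H^{(l)}$ and $b\cdot H^{(l)}$ are transverse.
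\end{itemize}
\end{thm}

It suffices to treat $d=2$. If $d=1$, add an unused input. If $d>2$, restrict to a plane through $0$ on which the first-layer weights remain non-zero and non-parallel. Transversality on the plane implies transversality. Independence on the plane shows that no neuron occurs in a linear relation, and then its affine part vanishes too. By analytic continuation we may work with $z\in\bC^2$. We now take the three types in turn.

\subsection{Activations of Type (N)}

\begin{prop}\label{typeN}
Let $\sigma$ have type (N) and $1\le n\le p$. Let $g_1,\dots,g_p$ be non-constant entire functions on $\bC^2$, with $g_1,\dots,g_n$ pairwise transverse. Let $\Lambda$ be the span of $1,z_1,z_2,g_1,\dots,g_p$, and assume $\sigma(g_j)\in\Lambda$ for $j>n$. Given $f,\tilde f\in\Lambda$, put
\[
X=f+\sum_{j\le n}a_j\sigma(g_j),\qquad Y=\tilde f+\sum_{j\le n}b_j\sigma(g_j).
\]
\begin{itemize}
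\item[(a)] If all $a_j\ne0$, then $X\not\equiv0$.
\item[(b)] Suppose all $(a_j,b_j)\ne(0,0)$, the functions $1,X,Y$ are linearly independent, and $X,Y$ are not transverse. Then, for some $j\le n$, neither $X$ nor $Y$ is transverse to $g_j$.
\end{itemize}
\end{prop}
\begin{proof}
Let $K$ be the differential field generated over $\bC(z)$ by $g_1,\dots,g_p$. For $j>n$, the function $\sigma(g_j)$ lies in $K$, so it is $K$-finite.

(a) If $X=0$, Lemma \ref{abel} shows that the remaining $\sigma(g_j)$ are $K$-finite. This contradicts Proposition \ref{stein} with controlled function $0$.

(b) By Lemma \ref{factor}, write $X=A(h)$ and $Y=B(h)$. Suppose the conclusion fails. Then $h$ is transverse to $g_1,\dots,g_n$. After an invertible linear change of $(X,Y)$, all $a_j$ and $b_j$ are non-zero. Let $K_h$ be the differential field generated by $K$ and $h$. By Lemma \ref{abel}, $A(h)$ and all $\sigma(g_j)$ are $K_h$-finite.

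Apply Proposition \ref{stein} to the functions $g_1,\dots,g_p,h$, with controlled function $0$. It shows that $A$ is holonomic. Suppose $A$ is not a polynomial. Since $\sigma$ has finite order, Lemma \ref{control} shows that $h$ is controlled by $g_1,\dots,g_p$. This contradicts Proposition \ref{stein}, now applied to $g_1,\dots,g_p$ with controlled function $h$.

So $A$ is a polynomial, and the same holds for $B$. By Proposition \ref{polyprop}, all $\sigma(g_j)$ are $K$-finite. This contradicts Proposition \ref{stein} as in (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for type (N)]
Say that a neuron is \emph{attached} to a neuron $H_i$ of the previous layer if its only non-zero weight is on $H_i$. Then $H_i$ is an affine function of its argument. Since $\theta$ is non-parallel, at most one neuron is attached to any given neuron. So attachment partitions the neurons into \emph{chains}. All arguments and neurons of a chain are functions of its lowest argument. We prove the following by induction.
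\begin{center}
$I(l)$: in layers $1,\dots,l$, the arguments are non-constant,\\ and arguments in different chains are transverse.
\end{center}
The statement $I(1)$ is the hypothesis on the first layer. Assume $I(l)$.

Proposition \ref{typeN} then applies to any combinations of $1,z_1,z_2$ and neurons of layers $\le l$ in which some neuron occurs. Indeed, from each chain take the highest neuron that occurs, and call the arguments of these neurons $g_1,\dots,g_n$. Let $g_{n+1},\dots,g_p$ be the arguments of all lower neurons in those chains. These lower neurons lie in $\Lambda$. Part (a) of the proposition now gives Theorem \ref{main}(a) for layers $\le l$.

We claim that if $X=a\cdot H^{(l)}\ne0$ is not transverse to the lowest argument $g$ of a chain starting in a layer $\le l$, then $X$ is a multiple of a neuron of that chain. Remove from $X$ the term belonging to this chain, if there is one, and call the rest $X_1$. Suppose $X_1\ne0$. Then $X_1$ and $g$ are not transverse. The functions $1,X_1,g$ are linearly independent, since $g$ is a non-constant combination of $1$ and a layer below $l$. No neuron of the chain occurs in $X_1$ or in $g$. By Proposition \ref{typeN}(b), $g$ is not transverse to an argument in another chain. This contradicts $I(l)$ and proves the claim.

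Now suppose that $a,b$ are linearly independent but $a\cdot H^{(l)}$ and $b\cdot H^{(l)}$ are not transverse. By Proposition \ref{typeN}(b) and the claim, both are multiples of the same neuron, which is impossible. So Theorem \ref{main}(b) holds for layer $l$.

The arguments of layer $l+1$ are therefore non-constant and pairwise transverse. By the claim, each is transverse to the arguments of every earlier chain other than its own. This is $I(l+1)$.
\end{proof}

\subsection{Activations of Type (H)}

\begin{proof}[Proof of Theorem \ref{main} for type (H)]
Put $K_0=\bC(z)$ and $K_l=K_{l-1}\big(U(g_j^{(l)}):j\le m_l\big)$. We show by induction that the arguments of layer $l$ are non-constant and pairwise transverse, and that $\operatorname{Gal}(K_l/K_{l-1})$ contains a separating torus $\bT_l$.

For $l=1$, apply Lemma \ref{rational} with $\tau=z$ and $s_j=g_j^{(1)}$. Its group $\Gamma$ is a subgroup of $\operatorname{Gal}(K_1/K_0)$.

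Assume the statement for $l$. By Lemma \ref{order}, no non-trivial combination of the neurons of layer $l$ lies in $K_{l-1}$, which contains $1,z_1,z_2$ and all earlier neurons. This gives (a) up to layer $l$. The same lemma gives (b) for layer $l$, so the arguments of layer $l+1$ are non-constant and pairwise transverse. It also verifies the hypothesis of Proposition \ref{next} for these arguments, with the torus $\bT_l$ acting on $K_l$. That proposition provides $\bT_{l+1}$.
\end{proof}

\subsection{Activations of Type (M)}

\begin{proof}[Proof of Theorem \ref{main} for type (M)]
Let $\Pi$ be the set of poles of $\sigma$, which is discrete and unbounded. Put $\Omega_0=\bC^2$. Let $\Omega_l$ be obtained from $\Omega_{l-1}$ by removing the proper analytic subset where some $g_j^{(l)}\in\Pi$. Each $\Omega_l$ is open, connected and contains $\bR^2$. The neurons of layer $l$ are meromorphic on $\Omega_{l-1}$ and holomorphic on $\Omega_l$. We prove the following by induction.
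\begin{center}
$J(l)$: for all $i,j\le m_l$ there is a point of $\Omega_{l-1}$ at which $g_i^{(l)},g_j^{(l)}\in\Pi$\\ and the differentials $dg_k^{(l)}$, $k\le m_l$, are non-zero and pairwise non-proportional.
\end{center}
The statement $J(1)$ is linear algebra. Assume $J(l)$.

If $a_i\ne0$, then $a\cdot H^{(l)}$ has a pole along a level curve of $g_i^{(l)}$ through such a point. The earlier neurons are holomorphic there, which gives (a). If $a,b$ are linearly independent, choose $i,j$ with $a_ib_j\ne a_jb_i$. Lemma \ref{cross} applies at the point given by $J(l)$, and its first part gives (b).

Suppose $m_{l+1}\ge2$. The Jacobians of pairs of arguments of layer $l+1$ are non-zero meromorphic functions on $\Omega_{l-1}$. Apply Lemma \ref{cross}(b) to any two of these arguments, taking $Z$ to contain the zeros of all these Jacobians and the polar curves of layer $l$. This gives $J(l+1)$. If $m_{l+1}=1$, the single argument takes every large value, with non-zero differential, near a generic point of one of its polar curves. So $J(l+1)$ holds in this case as well.
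\end{proof}

This completes the proof of Theorem \ref{main}. A general analyticity argument can only show that the exceptional parameters have codimension at least one. The theorem determines this codimension to within one.

\begin{cor}[Size of the exceptional set]
Let $\sigma$ be admissible and $m=\min\{m_0,\dots,m_{L-1}\}$. The set of parameters at which Theorem \ref{main}(a) fails has codimension $m-1$ or $m$.
\end{cor}
\begin{proof}
This set is analytic, being the zero set of a Gram determinant. It contains the subspaces $\{w_j^{(l)}=0\}$, of codimension $m_{l-1}$. By the theorem, it lies in the union of these subspaces and the sets where two weight vectors of a layer $l$ are linearly dependent. The latter have codimension $m_{l-1}-1$.
\end{proof}

\section{Misc}\label{misc}

We now test the hypotheses. If $\sigma$ is a polynomial and $d\ge2$, the two-layer neurons lie in a finite-dimensional space, although there are infinitely many directions. So an entire activation of finite order satisfies the conclusion of Theorem \ref{main} for all architectures \emph{if and only if} it is not a polynomial. The next two obstructions appear only with depth.

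\subsection{Real Analyticity is not Enough}

\begin{prop}
For $\sigma=\log\cosh$ there is a non-parallel parameter, with widths $(m_0,m_1,m_2)=(2,34,36)$, whose three-layer neurons are linearly dependent.
\end{prop}
\begin{proof}
The identity $\cosh(s+t)+\cosh(s-t)=2\cosh s\cosh t$ gives
\[
\sigma\big(\tfrac12\sigma(s+t)-\tfrac12\sigma(s-t)\big)=\sigma(s)+\sigma(t)-\tfrac12\sigma(s+t)-\tfrac12\sigma(s-t).
\]
Take $s=2x_1+(6p+1)x_2$ and $t=x_1+6qx_2$ for $1\le p,q\le6$. The forms $s,t,s+t,s-t$ have $6+6+11+11=34$ different weight vectors in total. These are primitive integer vectors with positive first entry, so they are pairwise non-parallel. Use them as the first layer. The left sides above are $36$ neurons of the second layer, whose weight vectors have different supports. All of them lie in a space of dimension at most $34$.
\end{proof}

\subsection{Distinct Weights are not Enough}

Parallel weights can already cause relations among two-layer neurons, as for $\sigma=\sin$. One might hope that this is the only trouble they cause. It is not.

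\begin{prop}
Let $\sigma(x)=\cos\sqrt x$, which is admissible of type (H). The constant $1$ and the neurons $\sigma(wx+b)$, for distinct $(w,b)$ with $w\ne0$, are linearly independent. Nevertheless,
\[
\sigma\big(\tfrac12\sigma(4x)+2\pi\sigma(x)+\tfrac12+\pi^2\big)=\sigma\big(\tfrac12\sigma(4x)-2\pi\sigma(x)+\tfrac12+\pi^2\big).
\]
\end{prop}
\begin{proof}
Since $\sigma(4x)=2\sigma(x)^2-1$, the two arguments are $(\sigma(x)\pm\pi)^2$. Both sides equal $-\cos\sigma(x)$.

Now suppose $\sum_ja_j\cosh\sqrt{-w_jx-b_j}$ is constant, with all $a_j\ne0$. On a generic complex ray, the quantities $\operatorname{Re}\sqrt{-wx}$ are positive and differ for the different weights $w$ that occur. Let $w$ give the largest. Then
\[
\sum_{j:\,w_j=w}a_j\exp\big(\sqrt{-wx-b_j}-\sqrt{-wx}\big)
\]
decays faster than any power of $|x|$ on this ray. It is a convergent series in $x^{-1/2}$, so it vanishes. Hence $\sum_{w_j=w}a_j\exp\sqrt{-wx-b_j}=0$. This is impossible, because the terms have different branch points.
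\end{proof}

In this example the second-layer weights are non-parallel. A single parallel pair in the first layer, which causes no relation in that layer, is enough to create one in the next.

\section{Discussion and Conclusion}

We have shown that the classical criterion for two-layer neurons holds at every depth, for two large classes of activations which contain most analytic activations in use. The condition is read directly from the weight matrices and is the same for all these activations. In particular, a network with non-zero output weights can vanish identically only if some layer contains a zero weight vector or two parallel ones. This confines the zero set studied in \cite{Z} to an explicit algebraic set which does not depend on the activation.

Several cases remain open. Finite order was used only once, to apply Lemma \ref{control} in Proposition \ref{typeN}, and we do not know whether it is necessary. We have not treated meromorphic activations with a finite positive number of poles, or activations with branch points such as Softplus. The example of $\log\cosh$ shows that the latter class contains exceptions. Finally, Theorem \ref{main} concerns the neurons of one network and does not by itself give identifiability, since comparing two networks introduces parallel pairs. The example of $\cos\sqrt x$ shows that a full description of parallel pairs must use more about $\sigma$ than its two-layer relations.

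\begin{thebibliography}{99}
\bibitem{Ax} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93 (1971).
\bibitem{BCFN} D. Bl\'azquez-Sanz, G. Casale, J. Freitag and J. Nagloo. A differential approach to Ax--Schanuel, I. arXiv:2102.03384.
\bibitem{CH} X. Chang and Y. Hendi. Linear independence of polynomial compositions with bounded input degree. arXiv:2610.20825.
\bibitem{F} C. Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana} 10 (1994).
\bibitem{FRWY} B. Finkel, J. I. Rodriguez, C. Wu and T. Yahl. Activation degree thresholds and expressiveness of polynomial neural networks. arXiv:2408.04569.
\bibitem{GM} J. B. Garnett and D. E. Marshall. \emph{Harmonic Measure}. Cambridge University Press, 2005.
\bibitem{GT} P. Grohs and M. Tr\"odler. Full rank and stable sampling of $\tanh$ networks. arXiv:2611.25867.
\bibitem{GO} F. Gross and C. F. Osgood. A simple proof of a theorem of Steinmetz. \emph{J. Math. Anal. Appl.} 143 (1989).
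\bibitem{Hum} J. E. Humphreys. \emph{Linear Algebraic Groups}. Springer, 1975.
\bibitem{KMMM} K. Kohn, G. L. Marchetti, A. Massarenti and M. Mella. Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113.
\bibitem{PP} J. V. Pereira and L. Pirio. \emph{An Invitation to Web Geometry}. Springer, 2015.
\bibitem{Pin} A. Pinkus. \emph{Ridge Functions}. Cambridge University Press, 2015.
\bibitem{vdPS} M. van der Put and M. F. Singer. \emph{Galois Theory of Linear Differential Equations}. Springer, 2003.
\bibitem{St} N. Steinmetz. \"Uber die faktorisierbaren L\"osungen gew\"ohnlicher Differentialgleichungen. \emph{Math. Z.} 170 (1980).
\bibitem{Val} G. Valiron. \emph{Lectures on the General Theory of Integral Functions}. Chelsea, 1949.
\bibitem{VB1} V. Vla\v{c}i\'c and H. B\"olcskei. Neural network identifiability for a family of sigmoidal nonlinearities. arXiv:1906.06994.
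\bibitem{VB2} V. Vla\v{c}i\'c and H. B\"olcskei. Affine symmetries and neural network identifiability. \emph{Adv. Math.} 376 (2021). arXiv:2006.11727.
\bibitem{Z} L. Zhang. Linear independence of generalized neurons and related functions. arXiv:2410.03693.
\end{thebibliography}

\end{document}
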